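# How fast can a trust funnel close?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how quickly the constraint violation can be driven to zero by a method that must also approach criticality for an equality constrained problem. We consider deterministic methods using exact derivatives up to order $p$, started at a feasible point. Near the feasible set, the objective is bounded below and the Jacobian has uniformly full rank. Prescribed bounds on the derivatives define an explicit speed $v$.

In the worst case over all dimensions, no method finds an $\epsilon$-critical point before the funnel $\{w_k\}$ containing its evaluation points satisfies $\sum_k v(\epsilon^{1/p},w_k)\gtrsim 1/\epsilon$. A new algorithm attains this bound, up to a constant, inside any given funnel that closes at most geometrically. Such a funnel admits a globally convergent method if and only if $\sum_k v(1,w_k)=\infty$, which reads $\sum_k\sqrt{w_k}=\infty$ when the Jacobian is merely Lipschitz continuous. Global convergence can be combined with a linear decrease of the violation on every problem of a class if and only if the class is quasianalytic.

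**Keywords:** Nonlinear optimization, equality constraints, trust funnel, evaluation complexity, quasianalytic classes.

## Context

The trust-funnel method of Gould and Toint (2010), whose analysis was corrected by Gould, Robinson and Toint (2011), replaces penalty functions and filters by a decreasing bound on infeasibility. The corrected analysis shows that this bound decreases linearly along the successful feasibility iterations (their Lemma 3.28). It also suggests that reducing the bound too quickly may obstruct progress on the objective, and it leaves worst-case complexity open. We establish here what "too quickly" means, for this method and for every other deterministic one.

## 1 Introduction

Our subject is the problem

$$\min_x f(x)\quad\text{subject to}\quad c(x)=0,\tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and $m<n$. Writing $J$ for the Jacobian of $c$, we measure criticality by the norm of the projected gradient,

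$$\pi(x)\stackrel{\rm def}{=}\min_\nu\|\nabla f(x)+J(x)^T\nu\|.$$

The sequence $\{x_k\}$ lists *all* points at which a method evaluates the problem. We call the method *globally convergent* on a class if $\pi(x_k)\to0$ on each problem of the class. As in Gould et al. (2011), the sequence is not assumed to be bounded.

The method *stays within the funnel* $\{w_k\}$, a non-increasing sequence, if $\|c(x_k)\|\le w_k$ for all $k$. Every run of every method traces such a funnel, namely $w_k=\sup_{j\ge k}\|c(x_j)\|$. Asking which funnels are possible is therefore a question about penalty and filter methods as well.

Suppose that $\|\nabla^jc\|\le j!\,b_j$ for $j\geq 2$, where $\{b_j\}$ is logarithmically convex and may be infinite from some index on. This covers finite smoothness, Gevrey classes and analytic constraints. Define the *speed*

$$v(\ell,w)\stackrel{\rm def}{=}\max_{q\ge2}\ \frac1q\min\left[\ell,\Big(\frac w{b_q}\Big)^{1/q}\right],\tag{1.2}$$

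where $q$ is an integer. It describes a step of length at most $\ell$, predicted to order $q$ with error at most $w$, at the cost of $q$ evaluations.

We prove four results. They concern deterministic methods with exact derivatives up to order $p$, a feasible starting point, and the regularity assumptions of Section 2.1.

1. For every method there is a problem, of large dimension, on which no point with $\pi(x_k)\le\epsilon$ is found until the traced funnel satisfies $\sum_kv(\epsilon^{1/p},w_k)\ge\kappa_{\rm L}/\epsilon$ (Theorem 3.5).
2. Given the $b_j$ and any funnel that closes at most geometrically, one algorithm stays within the funnel and matches this bound, up to a constant, for all $\epsilon$ simultaneously (Theorem 3.2).
3. Some globally convergent method stays within such a funnel if and only if $\sum_kv(1,w_k)=\infty$. Necessity already holds with two variables and one constraint (Theorems 3.6 and 3.7).
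4. Some globally convergent method reduces $\|c(x_k)\|$ R-linearly on every problem of the class if and only if $\{b_j\}$ satisfies the Denjoy–Carleman condition for quasianalyticity (Theorem 3.7).

For example, let $p=1$, assume only that the Jacobian is Lipschitz continuous, and take $w_k=(k+1)^{-\beta}$. The optimal order $\epsilon^{-2}$ is retained exactly when $\beta\le1$. The cost is $\epsilon^{-2/(2-\beta)}$ for $1<\beta<2$ and is exponential in $1/\epsilon$ for $\beta=2$. For $\beta>2$, global convergence is impossible.

Funnels and tolerance tubes appear in Zoppke-Donaldson (1995), Gould and Toint (2010) and Kiessling, Leyffer and Vanaret (2024). Kiessling, Vanaret, Astudillo, Decré and Swevers (2024) study the effect of the tube's width numerically. Complexity bounds for two-phase methods, whose accepted iterates remain nearly feasible in the second phase, are due to Cartis, Gould and Toint (2013) and, with a trust funnel, to Curtis, Robinson and Samadi (2018). For full-rank Jacobians, Bellavia, Gratton, Morini and Toint (2026) and Dimou and O'Neill (2026) recover the orders known for unconstrained problems. These are upper bounds on the time to termination, and they do not identify which histories of infeasibility are achievable.

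For inequality constraints, strict feasibility can be maintained (Usmanova and Levy, 2025), even at the unconstrained rates (Jiang, He, Li, Hong and Zhang, 2026). That approach needs an interior, which (1.1) lacks.

Several of our tools are borrowed. The order $\epsilon^{-(p+1)/p}$ for unconstrained problems is due to Birgin, Gardenghi, Martínez, Santos and Toint (2017). We use the function with which Carmon, Duchi, Hinder and Sidford (2020) proved it optimal, together with the resisting-oracle technique of Nemirovski and Yudin (1983). Interpolatory predictors are classical in continuation (Allgower and Georg, 1990), our constant $\gamma_q$ is a truncated form of that of Smale (1986), and Blaschke products are the standard extremal functions in optimal recovery (Osipenko, 2000). The new ingredients are a way to start a high-order predictor without leaving the funnel, and an adversary that acts at all scales at once while respecting every derivative bound.

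Section 2 describes the setting and the algorithm. Section 3 contains the upper and lower bounds and their consequences, and Section 4 discusses open questions.

## 2 A funnel-following algorithm

### 2.1 Problems, methods and funnels

Norms are Euclidean or induced by the Euclidean norm. A bound on a $j$-th derivative means that the $(j-1)$-th derivative exists and is Lipschitz continuous with that constant.

Fix an integer $p\ge1$, a constant $\kappa_{\rm J}\ge2$ and a sequence

$$1=\mu_1=\dots=\mu_p\le\mu_{p+1}\le\mu_{p+2}\le\dots\le+\infty.$$

Set $b_1=1$ and $b_j=\mu_1\cdots\mu_{j-1}$, so that $b_j=1$ for $j\le p+1$. We use the convention $1/\infty=0$. The class $\mathcal P$ consists of the problems (1.1), in any dimensions, with the following properties.

**A1.** We have $c(0)=0$. Whenever $\|c(x)\|\le1$, we have $f(x)\ge f(0)-1$ and the $m$ singular values of $J(x)$ are at least one.

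**A2.** $\|\nabla^jf\|\le1$ on $\mathbb R^n$ for $j=1,\dots,p+1$.

**A3.** On $\mathbb R^n$, $\|J\|\le\kappa_{\rm J}$, and $\|\nabla^jc\|\le j!\,b_j$ for every $j\ge2$ with $b_j<\infty$.

The unit constants are a normalization, obtained by scaling $x$, $f$ and $c$. If $q\ge2$ and $b_q<\infty$, we put $\gamma_q=b_q^{1/(q-1)}\ge1$. Since $\{\mu_j\}$ is monotonic, $b_j\le\gamma_q^{j-1}$ for $j\le q$.

By A1 and A2, the least-squares multiplier at $x$ has norm at most one if $\|c(x)\|\le1$. Hence

$$|\pi(x)-\pi(x')|\le3\|x-x'\|\quad\text{whenever }\|c(x)\|,\|c(x')\|\le1.\tag{2.1}$$

We use (1.2) for $\ell\in(0,1]$ and $w\in[0,1]$. The maximum is attained, $v$ is non-decreasing in both arguments, and

$$v(\ell,w)\le v(\ell,1)=\tfrac12\ell,\qquad v(t\ell,w)\ge t\,v(\ell,w)\quad(0<t\le1).\tag{2.2}$$

A *method of order* $r\ge p$ starts at $x_0=0$. For $k\ge1$ it chooses, as a function of the answers received so far, a point $x_k$ and a *cut-off* $\hat w_k\in(0,\infty]$. If $\|c(x_k)\|>\hat w_k$, it learns only this fact. Otherwise, and at $x_0$, it receives the values of $f$ and $c$ and their derivatives up to order $r$, as far as these exist.

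Cut-offs model trial points that are discarded as too infeasible, and simulations that fail away from the feasible set. Unless we say otherwise, $r=p$ and $\hat w_k=\infty$.

A funnel is *admissible* if, for some $\kappa_{\rm w}\in(0,1)$,

$$0<\kappa_{\rm w}w_k\le w_{k+1}\le w_k\le1\quad\text{for all }k\ge0.\tag{2.3}$$

The update (2.41) of Gould et al. (2011) limits the rate of decrease in the same way.

### 2.2 The normal and tangential steps

A *normal step* replaces $x$ by $x^+=x-J(x)^\dagger c(x)$. If $\|c(x)\|\le1$, then A1 and $b_2=1$ give

$$\|x^+-x\|\le\|c(x)\|\quad\text{and}\quad\|c(x^+)\|\le\|c(x)\|^2.\tag{2.4}$$

Tangential steps are computed in local coordinates around a nearly feasible point $X$. Let $\mathcal N$ be the nullspace of $J(X)$, and let $\mathcal R$ be its orthogonal complement.

**Lemma 2.1** *Suppose that $\|c(X)\|\le\frac1{32}$ and $\beta\in\{0,c(X)\}$. For each $u\in\mathcal N$ with $\|u\|\le\frac1{16}$, there is a unique $\zeta_\beta(u)\in\mathcal R$ of norm at most $\frac1{16}$ such that $c(X+u+\zeta_\beta(u))=\beta$. Moreover:*

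*(i) if $\|x-X\|\le\frac18$, the restriction of $J(x)$ to $\mathcal R$ has an inverse of norm at most $\frac43$;*

*(ii) $\|\zeta_0(u)\|\le\frac43(\|c(X)\|+\|u\|^2)$ and $\|\zeta_0(u)-\zeta_{c(X)}(u)\|\le\frac43\|c(X)\|$;*

*(iii) if $q\geq2$, $b_q<\infty$ and $d\in\mathcal N$ is a unit vector, the $j$-th derivative of $t\mapsto\zeta_0(td)$ is bounded by $j!\,(32\gamma_q)^j/(8\gamma_q)$ for $1\le j\le q$;*

*(iv) the function $\phi(u)=f(X+u+\zeta_{c(X)}(u))$ satisfies $\|\nabla^j\phi\|\le j!\,32^j$ for $1\le j\le p+1$, and*

$$\|\nabla\phi(0)\|=\pi(X),\qquad\pi\big(X+u+\zeta_{c(X)}(u)\big)\le\|\nabla\phi(u)\|.$$

**Proof.** If $\|x-X\|\le\frac18$, then $\|J(x)-J(X)\|\le\frac14$, which gives (i). It also shows that

$$\zeta\mapsto\zeta-J(X)^\dagger\big(c(X+u+\zeta)-\beta\big)$$

is a contraction with factor $\frac14$ on the ball of radius $\frac1{16}$ in $\mathcal R$. Its value at zero has norm at most $\|c(X)-\beta\|+\|u\|^2\le\frac3{64}$, so it maps this ball into itself. Existence, uniqueness and (ii) follow.

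To prove the derivative bounds, we may assume that $f$ and $c$ are infinitely differentiable. Indeed, we may mollify both functions and add to $c$ an affine map restoring $c(X)$ and $J(X)$. This preserves A2 and the bounds of order two and higher on $c$. The resulting maps $\zeta_\beta$ converge uniformly, and Lipschitz bounds on derivatives pass to the limit.

Write $\gamma=\gamma_q$, and let $a_j$ be the $j$-th Taylor coefficient at $t=0$ of the curve $x(t)=X+u+td+\zeta_\beta(u+td)$. Differentiating $c(x(t))=\beta$ and using (i) gives $\|a_1\|\le2$. For $j\ge2$, we have $a_j\in\mathcal R$ and

$$J(x(0))\,a_j=-\sum_{i=2}^j\ \sum_{j_1+\dots+j_i=j}\frac1{i!}\nabla^ic(x(0))[a_{j_1},\dots,a_{j_i}],$$

where all $j_l\ge1$. The numbers $\alpha_j=\gamma\|a_j\|(32\gamma)^{-j}$ thus satisfy $\alpha_1\le\frac1{16}$ and $\alpha_j\le2\sum_i\sum\alpha_{j_1}\cdots\alpha_{j_i}$ for $2\le j\le q$. By induction, their partial sums $S_j$ satisfy

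$$S_j\le\tfrac1{16}+2\sum_{i\ge2}S_{j-1}^i\le\tfrac1{16}+\tfrac1{28}<\tfrac18.$$

This proves (iii).

Now take $q=p+1$, so that $\gamma=1$. By A2, the $j$-th Taylor coefficient of $f(x(t))$ is at most $32^j\sum_{i\ge1}8^{-i}/i!\le32^j$ in modulus. This bounds $\nabla^j\phi$, because a symmetric multilinear form attains its norm on the diagonal.

Finally, the nullspace of the Jacobian at $X+u+\zeta_{c(X)}(u)$ consists of the vectors $d+\zeta_{c(X)}'(u)d$ with $d\in\mathcal N$. Such a vector has norm at least $\|d\|$, and it equals $d$ when $u=0$. This gives the last two claims. □

Let $M$ be the Taylor polynomial of degree $p$ of $\phi$ at zero. It is determined by the derivatives evaluated at $X$. Given a radius $\Delta$ and a tolerance $\epsilon$, the *tangential step* is a global solution of

$$\min\big\{M(u)+\tfrac12\epsilon\|u\|\ :\ u\in\mathcal N,\ \|u\|\le\Delta\big\}.\tag{2.5}$$

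For $p=1$, it may be taken to be zero or a step of length $\Delta$ along the negative projected gradient.

### 2.3 Predicting the feasible curve

We would like to move to $X+u+\zeta_0(u)$. Evaluating at $X+u$ and then correcting may leave the funnel, so the correction must be predicted. A predictor of high order needs data, and these must themselves be collected inside the funnel. We obtain them by repeatedly doubling the order.

**Lemma 2.2** *Suppose that $q\ge2$, $b_q<\infty$ and $0<256\gamma_q\Delta\le1$. Let $\tau=b_q(32\Delta)^q$, and suppose that $\|c(X)\|\le\frac12\tau$. For any $u\in\mathcal N$ with $\|u\|\le\Delta$, one can evaluate the problem at a point within distance $\tau$ of $X+u+\zeta_0(u)$, using at most $6q+1$ evaluations in all. Each is made within distance $\tau$ of a feasible point $X+u'+\zeta_0(u')$ with $\|u'\|\le\Delta$.*

**Proof.** Write $u=\|u\|d$ with $d\in\mathcal N$ a unit vector, and set $\zeta(t)=\zeta_0(td)$ and $\gamma=\gamma_q$. Define

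$$\eta=\gamma\tau=(32\gamma\Delta)^q\le8^{-q},\qquad h_j=\frac{\eta^{1/j}}{32\gamma}\quad(1\le j\le q).$$

Then $\tau\le\eta\le\frac1{64}$ and $\tau/32=h_1\le\dots\le h_q=\Delta$. We construct polynomials $Z_j$ with values in $\mathcal R$ such that

$$\|Z_j(t)-\zeta(t)\|\le\tau\quad\text{for }t\in[0,h_j].\tag{2.6}$$

By Lemma 2.1(ii), we may take $Z_1=0$.

Suppose that $Z_j$ is known for some $j<q$, and let $j'=\min[2j,q]$. Take $j'$ equally spaced nodes in $[0,h_j]$, including both endpoints. At each node $t$, apply two Newton iterations to the equation $c(X+td+z)=0$ in the unknown $z\in\mathcal R$, starting from $Z_j(t)$. By Lemma 2.1(i), an iteration replaces an error $e\le\tau$ by at most $\frac43e^2$. Both evaluations are therefore made within distance $\tau$ of the feasible curve, and they determine $\zeta(t)$ with error at most $3\tau^4$.

Let $Z_{j'}$ interpolate these computed values. For exact data, Lemma 2.1(iii) bounds the interpolation error on $[0,h_{j'}]$ by

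$$\frac{(32\gamma h_{j'})^{j'}}{8\gamma}=\frac\tau8.$$

With $N=j'-1$, the sum of the moduli of the Lagrange polynomials on $[0,h_{j'}]$ is at most

$$\Big(\frac{Nh_{j'}}{h_j}\Big)^N\sum_{i=0}^N\frac1{i!\,(N-i)!}\le(2{\rm e})^q\Big(\frac{h_{j'}}{h_j}\Big)^{j'}=(2{\rm e})^q\eta^{1-j'/j}\le\eta^{-2}.$$

The errors in the data thus contribute at most $3\tau^4\eta^{-2}\le\frac12\tau$, and (2.6) holds for $j'$.

The orders $2,4,\dots,q$ use at most $3q$ nodes, hence at most $6q$ evaluations. The last evaluation is made at $X+u+Z_q(\|u\|)$. □

### 2.4 The algorithm

We index iterations by $i$ and evaluations by $k$, and we define

$$\kappa_\Delta\stackrel{\rm def}{=}\frac{\kappa_{\rm w}^8}{(p+1)\,32^{p+2}\,\kappa_{\rm J}}.\tag{2.7}$$

> **Algorithm 2.1: Funnel-Following Algorithm**
>
> **Step 0: Initialization.** An admissible funnel is given. Evaluate the problem at $x_0=0$, and set $i=0$ and $\epsilon_0=1$.
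>
> **Step 1: Order and radius.** Let $x_k$ be the most recent evaluation point. Set $\ell_i=\epsilon_i^{1/p}$ and $\omega_i=\min[w_k,\epsilon_i\ell_i]$. Let $q_i$ attain the maximum defining $v(\ell_i,\omega_i)$, and set $\Delta_i=\kappa_\Delta\,q_i\,v(\ell_i,\omega_i)$.
>
> **Step 2: Normal steps.** Take $q_i$ normal steps from $x_k$, evaluating the problem after each. Call the last point $X_i$.
>
> **Step 3: Tangential step.** Solve (2.5) at $X_i$, with $\Delta=\Delta_i$ and $\epsilon=\epsilon_i$, to obtain $u_i$.
>
> **Step 4: Prediction.** Apply Lemma 2.2 with $X_i$, $q_i$, $\Delta_i$ and $u_i$. Call the last evaluation point $X_i^+$.
>
> **Step 5: Update the tolerance.** If $\|u_i\|=\Delta_i$, the iteration is *long* and $\epsilon_{i+1}=\epsilon_i$. Otherwise it is *short* and $\epsilon_{i+1}=\frac12\epsilon_i$. Increase $i$ by one and return to Step 1.

We write $\tau_i=b_{q_i}(32\Delta_i)^{q_i}$.

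**Lemma 2.3** *On every problem in $\mathcal P$, Algorithm 2.1 is well defined and stays within the funnel. Iteration $i$ uses at most $8q_i$ evaluations, and*

$$\|c(X_i)\|\le\tfrac12\tau_i,\qquad\kappa_{\rm J}\tau_i\le\tfrac1{64}\epsilon_i\Delta_i.\tag{2.8}$$

**Proof.** We omit the index $i$ and put

$$\rho=q\,v(\ell,\omega)=\min[\ell,(\omega/b_q)^{1/q}],$$

so that $\Delta=\kappa_\Delta\rho$. Since $\omega\le\ell^{p+1}$, the orders $2$ and $p+1$ in (1.2) give

$$\rho\ge\omega\quad\text{and}\quad\rho\ge\frac2{p+1}\,\omega^{1/(p+1)}.$$

The first bound yields $b_q\rho^q\le\omega\le\rho$. Hence $\gamma_q\rho\le1$ and $256\gamma_q\Delta\le1$. The second yields $\omega\le\frac12(p+1)\rho\epsilon$. Moreover $\tau=(32\kappa_\Delta)^q\min[b_q\ell^q,\omega]$, so that

$$(32\kappa_\Delta\ell)^q\,\omega\le\tau\le(32\kappa_\Delta)^q\,\omega\le512(p+1)\kappa_\Delta\,\epsilon\Delta.\tag{2.9}$$

With (2.7), this proves the second part of (2.8).

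We now show by induction that every iteration starts with $\|c(x_k)\|\le\min[w_k,\kappa_\Delta\epsilon\ell]$. This holds at $x_0$. By (2.4), each normal step multiplies the violation by at most $\kappa_\Delta\ell\le\kappa_{\rm w}$. Step 2 therefore stays within the funnel, and (2.9) gives

$$\|c(X)\|\le(\kappa_\Delta\ell)^q\omega\le\tfrac12\tau.$$

Thus Lemma 2.2 applies, and the iteration uses at most $7q+1\le8q$ evaluations. Those of Step 4 have violation at most

$$\kappa_{\rm J}\tau\le\kappa_{\rm J}(32\kappa_\Delta)^qw_k\le\kappa_{\rm w}^{8q}w_k\le w_{k+8q}.$$

Finally, $\|c(X_i^+)\|\le\frac1{64}\kappa_\Delta\epsilon_i\ell_i\le\kappa_\Delta\epsilon_{i+1}\ell_{i+1}$, which completes the induction. □

## 3 The funnels that can be followed

### 3.1 Complexity and convergence of the algorithm

The function $F(x)=f(x)+2\|c(x)\|$ is used only in the analysis. By (2.4) and A2, the normal steps of the algorithm do not increase it.

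**Lemma 3.1** *At every iteration,*

$$F(X_i^+)\le F(X_i)-\tfrac12\epsilon_i\|u_i\|+\tfrac14\epsilon_i\Delta_i,\tag{3.1}$$

$$F(X_i^+)\le F(X_i)-\Delta_i\big[\pi(X_i)-\epsilon_i-32^2\Delta_i\big].\tag{3.2}$$

*At short iterations, $\pi(X_i^+)\le\epsilon_i$. Furthermore, $\sum_i\epsilon_i\Delta_i\le8$.*

**Proof.** We again omit the index $i$. Since $\Delta^p\le\kappa_\Delta\epsilon$, Lemma 2.1(iv) and Taylor's theorem give

$$|\phi-M|\le\tfrac1{32}\epsilon\Delta\quad\text{and}\quad\|\nabla\phi-\nabla M\|\le\tfrac1{32}\epsilon$$

on the ball of radius $\Delta$. Let $\tilde x=X+u+\zeta_{c(X)}(u)$. By Lemmas 2.1(ii) and 2.2, $\|X^+-\tilde x\|\le2\tau$. Using (2.8), we obtain

$$F(X^+)\le\phi(u)+2\tau+2\kappa_{\rm J}\tau\le M(u)+\tfrac14\epsilon\Delta.$$

Comparing $u$ with zero in (2.5) gives (3.1), because $M(0)=f(X)\le F(X)$. Now compare $u$ with a step $u'$ of length $\Delta$ along $-\nabla\phi(0)$. This gives (3.2), because $\phi(u')\le f(X)-\pi(X)\Delta+32^2\Delta^2$.

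At a short iteration, $u$ is an interior solution of (2.5), so that $\|\nabla M(u)\|\le\frac12\epsilon$. Lemma 2.1(iv) and (2.1) then give $\pi(X^+)\le\frac12\epsilon+\frac1{32}\epsilon+6\tau\le\epsilon$.

The short iterations contribute at most $2$ to $\sum_i\epsilon_i\Delta_i$, since each halves $\epsilon_i$. By (3.1), they increase $F$ by at most $\frac12$ in total. Each long iteration decreases $F$ by at least $\frac14\epsilon_i\Delta_i$, so A1 bounds the contribution of the long iterations by $6$. □

**Theorem 3.2** *Apply Algorithm 2.1 with an admissible funnel to a problem in $\mathcal P$, and let $\kappa_{\rm U}=128(p+1)/\kappa_\Delta$.*

*(i) If $\epsilon\in(0,1]$ and $\sum_{k=1}^Kv(\epsilon^{1/p},w_k)>\kappa_{\rm U}/\epsilon$, then $\pi(x_k)\le\epsilon$ for some $k\le K$.*

*(ii) If $\sum_kv(1,w_k)=\infty$, then $\lim_{k\to\infty}\pi(x_k)=0$.*

**Proof.** Suppose that iteration $i$ starts from $x_k$. Either $\omega_i=w_k$, or $\omega_i=\ell_i^{p+1}$ and $v(\ell_i,\omega_i)\ge\ell_i/(p+1)$. In both cases, (2.2) gives $v(\ell_i,w_k)\le\frac12(p+1)\,v(\ell_i,\omega_i)$. Summing over the at most $8q_i$ evaluations $j$ of this iteration, we find

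$$\sum_jv(\ell_i,w_j)\le\frac{4(p+1)}{\kappa_\Delta}\Delta_i.\tag{3.3}$$

To prove (i), suppose that $\pi(x_k)>\epsilon$ for all $k\le K$. By Lemma 3.1, every short iteration completed by evaluation $K$ has $\epsilon_i>\epsilon$. The iterations producing $x_1,\dots,x_K$ therefore have $\epsilon_i>\frac12\epsilon$. For these iterations, $\sum_i\Delta_i\le16/\epsilon$ and $v(\epsilon^{1/p},\cdot)\le2v(\ell_i,\cdot)$. Hence (3.3) bounds the sum in (i) by $\kappa_{\rm U}/\epsilon$, which proves (i).

We turn to (ii). If the $\epsilon_i$ were bounded away from zero, then $\sum_i\Delta_i$ would be finite. By (3.3) and (2.2), so would $\sum_kv(1,w_k)$. Thus there are infinitely many short iterations, and $\epsilon_i$ and $\Delta_i$ tend to zero.

By Lemmas 2.1(ii) and 2.2, together with (2.4) and (2.8), all evaluation points from $X_i$ to $X_{i+1}$ lie within distance $3\Delta_i$ of $X_i$. In view of (2.1), we have $\liminf\pi(X_i)=0$, and it suffices to show that $\pi(X_i)\to0$. The sequence $\{F(X_i)\}$ converges, because it is bounded below and its increases are summable.

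Suppose that $\pi(X_i)\ge2\eta>0$ for infinitely many $i$. For such an $i$, let $i'$ be the first later index with $\pi(X_{i'})<\eta$. Then (2.1) gives $\sum_{j=i}^{i'-1}\Delta_j\ge\eta/9$. When $i$ is large, (3.2) yields $F(X_i)-F(X_{i'})\ge\eta^2/18$. This contradicts the convergence of $\{F(X_i)\}$. □

### 3.2 Perturbations that a method cannot anticipate

For the lower bounds, we must modify the constraints ahead of a method without changing the answers it has already received. Functions with compact support are not available in quasianalytic classes, so we use analytic steps instead. Fix $r\ge p$, and set

$$\kappa_\delta=\frac1{200r},\qquad\kappa_{\rm a}=\frac{4{\rm e}^{5r}}{\kappa_\delta}.$$

**Lemma 3.3** *Let $0<a\le\ell\le1$ and $N\ge1$, and suppose that $Na\le\ell$ or $\ell=1$. Let $t_i\le-ia$ for $i=1,\dots,N$. Then there is an analytic function $\delta:\mathbb R\to[0,\infty)$ such that*

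*(i) $\delta$ and its first $r$ derivatives vanish at each $t_i$;*

*(ii) $\delta(t)>w$ whenever $t\ge0$, $w\in[0,1]$ and $\kappa_{\rm a}v(\ell,w)\le a$;*

*(iii) $|\delta^{(j)}(t)|\le\frac1{100}\,j!\,b_j\big[{\rm e}^{-2\sqrt{|t|/a}}+{\rm e}^{-N}\big]$ for all $t$ and all $j\ge1$.*

**Proof.** We first choose an order $q$ and a width $s$. Let $Q$ be the largest integer smaller than $\kappa_{\rm a}\ell/a$. Let $q$ be the smallest integer in $[2,Q]$ with $qa\mu_q\ge1$, or $q=Q$ if there is none. Then $(q-1)a\mu_{q-1}\le1$, and so $b_q<\infty$. Define

$$s=\max[(q-1)a,\,1/\mu_q],\qquad\Lambda=\max[1,\,s/(qa)].$$

Since $\mu_{q-1}s\le1\le\mu_qs$, we have

$$b_qs^q\le b_js^j\quad\text{for all }j\ge1,\qquad\text{and}\qquad\tfrac12\Lambda qa\le s\le\Lambda qa.\tag{3.4}$$

If $\Lambda>1$, then $qa\mu_q<1$, so that $q=Q$ and $Qa<1$. The latter excludes $\ell=1$. Hence $Na\le\ell$ and $q\ge\kappa_{\rm a}N-1$. We have thus shown that

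$$\Lambda=1\quad\text{or}\quad q\ge2rN.\tag{3.5}$$

Now set $\delta=\kappa_\delta^q\,b_qs^q\,G$, where

$$G(z)=\frac1{1+{\rm e}^{-z/s}}\prod_{i=1}^N\tanh^{2r}\Big(\frac{z-t_i}{2s}\Big).$$

Property (i) holds because $2r\ge r+1$.

For (ii), we use $\tanh(y/\Lambda)\ge\Lambda^{-1}\tanh y$ for $y\geq0$, and $\int_0^\infty|\log\tanh y|\,dy<\frac54$. For $t\ge0$, these give

$$\prod_{i=1}^N\tanh\Big(\frac{t-t_i}{2s}\Big)\ge\Lambda^{-N}\prod_{i=1}^\infty\tanh\Big(\frac i{2q}\Big)\ge\Lambda^{-N}{\rm e}^{-5q/2}.$$

By (3.4) and (3.5),

$$\delta(t)\ge\tfrac12\,\kappa_\delta^q\,b_q\Big(\frac{qa}2\Big)^q\Lambda^{q-2rN}{\rm e}^{-5rq}>b_q\Big(\frac{qa}{\kappa_{\rm a}}\Big)^q.$$

If $\kappa_{\rm a}v(\ell,w)\le a$, then $\min[\ell,(w/b_q)^{1/q}]\le qa/\kappa_{\rm a}<\ell$. Hence $w\le b_q(qa/\kappa_{\rm a})^q$, and (ii) follows.

For (iii), consider the strip $|{\rm Im}\,z|\le s$. There ${\rm e}^{\pm z/s}$ have positive real parts, so every factor of $G$ is holomorphic and has modulus at most one. Using $1-\tanh(z/2s)=2/(1+{\rm e}^{z/s})$, we obtain

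$$|G(z)|\le{\rm e}^{{\rm Re}\,z/s},\qquad|1-G(z)|\le{\rm e}^{-{\rm Re}\,z/s}\Big[1+4r\sum_{i=1}^N{\rm e}^{-ia/s}\Big].$$

The last sum is at most $\min[N,s/a]$, which is at most $q$ by (3.5). Apply Cauchy's estimate on the circle of radius $s$ about $t$, to $G$ if $t\le0$ and to $1-G$ otherwise. With (3.4), this gives

$$|\delta^{(j)}(t)|\le j!\,b_j\,\kappa_\delta^q\,{\rm e}\,(1+4rq)\,{\rm e}^{-|t|/s}\le\tfrac1{100}\,j!\,b_j\,{\rm e}^{-q-|t|/s}.$$

If $\Lambda=1$, then $q+|t|/s\ge q+|t|/(qa)\ge2\sqrt{|t|/a}$. Otherwise $q\ge N$. This proves (iii). □

We shall add one such step for each evaluation, at a scale $a_j$ that depends on the behaviour of the method. The next lemma positions these steps so that their derivatives do not accumulate.

**Lemma 3.4** *Let $a_1,a_2,\dots\ge0$ be such that $j^2a_j$ is non-decreasing, and define*

$$R_0=0,\qquad R_j=ja_j+6\sum_{i=1}^ja_i.\tag{3.6}$$

*(i) $R_j-R_i\ge(j-i)a_j$ for $0\le i\le j$.*

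*(ii) For every real $t$, $\ \sum_{j:\,a_j>0}\exp\big(-2\sqrt{|t-R_j|/a_j}\big)\le9$.*

*(iii) Call $j$* raised *if $j^2a_j>(j-1)^2a_{j-1}$, where $a_0=0$. If $\{\alpha_j\}$ is non-negative and non-increasing, and $a_j\le\alpha_j$ for every raised $j$, then $R_j\le14\sum_{i\le j}\alpha_i$ for all $j$.*

**Proof.** Part (i) is clear if $i=0$ or $i=j$. For $1\le i<j$, we use $a_l\ge a_ii^2/l^2$ for $l\ge i$, and $l^{-2}\ge l^{-1}-(l+1)^{-1}$. These give

$$R_j-R_i-(j-i)a_j=i(a_j-a_i)+6\sum_{l=i+1}^ja_l\ge a_i\,i(j-i)\Big[\frac{6i}{(i+1)(j+1)}-\frac{i+j}{j^2}\Big].$$

The bracket is at least $3/(j+1)-2/j$, which is non-negative.

For (ii), it suffices to consider finite sequences. Let $j_0$ be the last index with $R_{j_0}\le t$, or $j_0=0$ if $t<0$. For $j>j_0$, part (i) gives $R_j-t\ge(j-j_0-1)a_j$. For $1\le j\le j_0$ and $j'=\min[2j,j_0]$, it gives

$$t-R_j\ge(j'-j)a_{j'}\ge\tfrac14\min[j,\,j_0-j]\,a_j.$$

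The sum is therefore at most $3\sum_{i\ge0}{\rm e}^{-\sqrt i}\le9$.

For (iii), either $a_j=0$ or $j^2a_j=i^2a_i\le i^2\alpha_i$, where $i$ is the last raised index not exceeding $j$. Hence

$$a_j\le j^{-2}\sum_{l\le j}(2l-1)\alpha_l.$$

Since $\sum_{j\ge l}j^{-2}\le2/(2l-1)$, both $ja_j$ and $\sum_{i\le j}a_i$ are at most $2\sum_{l\le j}\alpha_l$. □

We now combine the two lemmas. Let $\{a_j\}$ be as in Lemma 3.4, and suppose that either $\ell=1$ or $ja_j\le\ell$ for all $j$. Let $t_0=0,t_1,\dots$ be *protected points* satisfying $|t_j|\le R_j$.

If $a_j=0$, put $\psi_j=0$. Otherwise apply Lemma 3.3 twice, with $N=j$ and $a=\min[1,a_j]$, to the points $\pm t_{j-i}-R_j$ for $i=1,\dots,j$. This is permitted by Lemma 3.4(i). Calling the resulting functions $\delta_\pm$, we define

$$\psi_j(t)=\delta_+(t-R_j)+\delta_-(-t-R_j).$$

The function $\psi_j$ depends only on $a_1,\dots,a_j$ and $t_0,\dots,t_{j-1}$. The two lemmas give the following properties.

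**P1.** $\psi_j$ and its first $r$ derivatives vanish at $t_0,\dots,t_{j-1}$.

**P2.** If $a_j>0$, $|t|\ge R_j$ and $w\ge\psi_j(t)$, then $\min[1,a_j]<\kappa_{\rm a}\,v(\ell,\min[1,w])$.

**P3.** $\sum_j|\psi_j^{(i)}(t)|\le\frac15\,i!\,b_i$ for all $t$ and all $i\ge1$.

For $w\le1$, P2 is the contrapositive of Lemma 3.3(ii). For $w>1$, it follows from $\min[1,a_j]\le\ell<\kappa_{\rm a}v(\ell,1)$.

### 3.3 A lower bound for all deterministic methods

We use the function of Carmon et al. (2020),

$$\bar f(\xi)=-\Psi(1)\Phi(\xi_1)+\sum_{i=2}^T\big[\Psi(-\xi_{i-1})\Phi(-\xi_i)-\Psi(\xi_{i-1})\Phi(\xi_i)\big],\qquad\xi\in\mathbb R^T.$$

Here $\Phi(t)=\sqrt{\rm e}\int_{-\infty}^t{\rm e}^{-s^2/2}ds$, while $\Psi(t)=\exp(1-(2t-1)^{-2})$ for $t>\frac12$ and $\Psi(t)=0$ otherwise. Their Lemmas 2 and 3 show that

- $\bar f(0)-\inf\bar f\le12T$ and $\|\nabla\bar f\|\le23\sqrt T$;
- $\|\nabla^j\bar f\|\le L_j$ for each $j\ge2$, where $L_j$ does not depend on $T$;
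- $\|\nabla\bar f(\xi)\|>1$ whenever $|\xi_T|<1$.

The definition of $\Psi$ also gives the *chain property*. If $|\xi_l|\le\frac12$ for all $l\ge i$, then the terms with index greater than $i$ vanish at $\xi$, together with all their derivatives.

**Theorem 3.5** *There are constants $\kappa_{\rm L},\epsilon_{\rm L}>0$, depending only on $p$ and $r$, with the following property. Let $0<\epsilon\le\epsilon_{\rm L}$ and $K\ge1$, and consider any deterministic method of order $r$, with or without cut-offs. Then $\mathcal P$ contains an infinitely differentiable problem, with $m=2K$ and $n\le3K+\epsilon^{-(p+1)/p}$, on which either $\pi(x_k)>\epsilon$ for all $k\le K$, or*

$$\sum_{k=1}^Kv(\epsilon^{1/p},w_k)\ge\frac{\kappa_{\rm L}}\epsilon,\qquad\text{where}\quad w_k=\max_{k\le j\le K}\min\big[1,\hat w_j,\|c(x_j)\|\big].\tag{3.7}$$

**Proof.** Define

$$\kappa_\lambda=2\max[1,L_2,\dots,L_{p+1}],\qquad\kappa_{\rm T}=\min\big[46^{-2},(24\kappa_\lambda)^{-1}\big],\qquad\epsilon_{\rm L}=\tfrac12\kappa_{\rm T},$$

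and set $\ell=\epsilon^{1/p}$, $\lambda=\kappa_\lambda\ell$ and $T=\lfloor\kappa_{\rm T}/(\epsilon\ell)\rfloor\ge2$. Writing $x=(y,z)\in\mathbb R^{K+T}\times\mathbb R^{2K}$, we construct a problem of the form

$$f(x)=2\epsilon\lambda\,\bar f\Big(\frac{u_1^Ty}\lambda,\dots,\frac{u_T^Ty}\lambda\Big),\qquad c(x)=z-\sum_{i,j}\psi_{i,j}(u_i^Ty)\,d_{i,j}.\tag{3.8}$$

The families $\{u_i\}$ and $\{d_{i,j}\}$ are orthonormal. For each $i$, the functions $\psi_{i,j}$ are built as in Section 3.2.

*The construction.* The evaluations $x_1,\dots,x_K$ are divided into consecutive stages $i=1,\dots,T-1$. During stage $i$, the vectors $u_1,\dots,u_i$ are fixed, $u_1$ being arbitrary. Each stage has its own sequences $\{a_j\}$, $\{R_j\}$ and $\{t_j\}$.

Let $x_k=(y_k,z_k)$ be the $j$-th evaluation of stage $i$, and put $t=u_i^Ty_k$. Choose the smallest $a_j\ge(1-1/j)^2a_{j-1}$ for which

$$R_j\ge\min[|t|,\ell]\quad\text{or}\quad a_j\ge\kappa_{\rm a}\,v(\ell,\min[1,\hat w_k]),\tag{3.9}$$

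where $R_j$ is given by (3.6). If $j$ is raised, minimality implies that

$$R_j\le\min[|t|,\ell]\quad\text{and}\quad a_j\le\kappa_{\rm a}\,v(\ell,\min[1,\hat w_k]).\tag{3.10}$$

If $j$ is not raised, then $ja_j\le(j-1)a_{j-1}$. By induction, $ja_j\le\ell$ in both cases, and $\psi_{i,j}$ is defined.

Choose the unit vector $d_{i,j}$ orthogonal to $z_1,\dots,z_k$ and to the earlier vectors $d$. Whatever is added to (3.8) later, we then have

$$\|c(x_k)\|\ge|d_{i,j}^Tc(x_k)|=\psi_{i,j}(t).\tag{3.11}$$

We distinguish three cases.

- If $R_j<\min[|t|,\ell]$, we report that the cut-off is exceeded, and set $t_j=0$.
- If $|t|\le R_j<\ell$, we set $t_j=t$.
- If $R_j\ge\ell$, the stage is complete. We choose $u_{i+1}$ orthogonal to $u_1,\dots,u_i$ and to $y_1,\dots,y_k$.

In the last two cases, and at $x_0$, we answer according to the terms of (3.8) fixed so far. If stage $T-1$ is completed, the problem is fully defined, and we use it to answer the remaining evaluations. Otherwise, we choose the remaining $u_i$ orthogonal to $y_1,\dots,y_K$.

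*The answers are correct.* In the first case, the second alternative of (3.9) holds. Then P2 and (3.11) give $\|c(x_k)\|\ge\psi_{i,j}(t)>\hat w_k$, as reported.

In the other cases, all vectors $u_l$ with $l>i$ are orthogonal to $y_k$. By P1, every term added later to $c$ vanishes at $x_k$, together with its first $r$ derivatives. The same holds for $f$ by the chain property. Indeed, $|t|<\ell\le\frac12\lambda$ in the second case, and $u_{i+1}^Ty_k=0$ in the third. The same reasoning applies at $x_0=0$.

*The problem belongs to $\mathcal P$.* We have

$$f(0)-\inf f\le24\epsilon\lambda T\le1,\qquad\|\nabla f\|\le46\epsilon\sqrt T\le1,$$

and $\|\nabla^lf\|\le2\epsilon L_l\lambda^{1-l}\le1$ for $2\le l\le p+1$.

Let $B(y)$ be the sum in (3.8), so that $B(0)=0$ by P1. For unit vectors $h_1,\dots,h_l$, orthonormality and P3 give

$$\|\nabla^lB(y)[h_1,\dots,h_l]\|^2\le\sum_i(u_i^Th_1)^2\sum_j\big|\psi_{i,j}^{(l)}(u_i^Ty)\big|^2\le\big(\tfrac15\,l!\,b_l\big)^2.$$

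Since $J=[-\nabla B\ \ I]$, its singular values lie in $[1,2]$, and A1–A3 hold. Moreover $\|\nabla_yf\|\le\|\nabla_yf-\nabla B^T\nu\|+\|\nu\|$ for every $\nu$, so that

$$\pi(x)\ge\|\nabla f(x)\|/\sqrt2.\tag{3.12}$$

*The bound.* If stage $T-1$ is not completed, then $u_T^Ty_k=0$ for all $k\le K$. Hence $\|\nabla f(x_k)\|>2\epsilon$, and (3.12) gives $\pi(x_k)>\epsilon$.

Otherwise, consider a raised index $j$ of any stage, corresponding to the evaluation $x_k$. By (3.10), (3.11) and P2,

$$a_j\le\kappa_{\rm a}\,v\big(\ell,\min[1,\hat w_k,\|c(x_k)\|]\big)\le\kappa_{\rm a}\,v(\ell,w_k).$$

The right-hand side is non-increasing in $k$, and each stage ends with $R_j\ge\ell$. By Lemma 3.4(iii), each stage therefore contributes at least $\ell/(14\kappa_{\rm a})$ to the sum in (3.7). Since $T-1\ge\kappa_{\rm T}/(4\epsilon\ell)$, we obtain (3.7) with $\kappa_{\rm L}=\kappa_{\rm T}/(56\kappa_{\rm a})$. □

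### 3.4 An asymptotic result

The problem in Theorem 3.5 depends on $\epsilon$ and $K$. For asymptotic statements we need a single problem, and two variables are enough.

**Theorem 3.6** *For every deterministic method of order $p$, there is a problem in $\mathcal P$ with $n=2$ and $m=1$ on which one of the following holds:*

*(i) $\sum_kv(1,w_k)=\infty$, where $w_k=\min[1,\sup_{j\ge k}|c(x_j)|]$;*

*(ii) the sequence $\{x_k\}$ is bounded and $\inf_k\pi(x_k)>0$.*

**Proof.** Write $x=(y,z)$ and take $f(x)=-\kappa\arctan y$, where $\kappa>0$ is small enough for A1 and A2. We use the construction of Section 3.2 with $\ell=1$ and $r=p$.

At evaluation $k\ge1$, choose the smallest $a_k\ge(1-1/k)^2a_{k-1}$ such that $R_k\ge|y_k|$, and protect $t_k=y_k$. Starting from $c^{(0)}(x)=z$, answer according to

$$c^{(k)}(x)=c^{(k-1)}(x)\pm\psi_k(y),$$

where the sign is chosen so that $|c^{(k)}(x_k)|\ge\psi_k(y_k)$.

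Since $\psi_k(0)=0$, P3 gives $\sum_k|\psi_k(y)|\le\frac15|y|$, and so $c^{(k)}$ converges pointwise to a function $c$. By P3 and the Arzelà–Ascoli theorem, the derivatives of order less than $j$ converge locally uniformly whenever $b_j<\infty$. Thus the limit problem belongs to $\mathcal P$ and satisfies (3.12). Because $b_{p+1}=1$, P1 shows that it is consistent with all the answers given.

Suppose that (i) fails. Then $w_k\to0$, because $v(1,w)\ge\frac12\sqrt w$. At every raised index we have $|y_k|=R_k$, and P2 gives

$$\min[1,a_k]<\kappa_{\rm a}\,v(1,w_k).$$

The right-hand side exceeds one only finitely often. Hence there is a constant $C$ such that $a_k\le Cv(1,w_k)$ at all raised indices. By Lemma 3.4(iii), $\{R_k\}$ is bounded. So is $\{y_k\}$, and so is $\{z_k\}$ because $c(x_k)\to0$. Finally, (3.12) gives $\pi(x_k)\ge\kappa/(\sqrt2\,(1+y_k^2))$, and (ii) holds. □

We call the class *quasianalytic* if

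$$\sum_{q\ge2}\frac1{q\,b_q^{1/q}}=\infty.\tag{3.13}$$

By Stirling's formula, this is the Denjoy–Carleman condition for the sequence $\{q!\,b_q\}$. When the $b_q$ are finite, it holds exactly when the functions of the associated class are determined by their Taylor series at one point (Rudin, 1987, Theorem 19.11). We use only the definition (3.13).

**Theorem 3.7** *Consider deterministic methods of order $p$ on the class $\mathcal P$.*

*(i) Let $\{w_k\}$ be admissible. Some globally convergent method stays within this funnel on every problem if and only if $\sum_kv(1,w_k)=\infty$.*

*(ii) If the class is quasianalytic, then for each $\kappa\in(0,1)$ some globally convergent method satisfies $\|c(x_k)\|\le\kappa^k$ for all $k$ on every problem.*

*(iii) If the class is not quasianalytic, then for each globally convergent method there is a problem in two variables on which $\|c(x_k)\|$ does not converge R-linearly to zero.*

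**Proof.** Part (i) follows from Lemma 2.3 and Theorems 3.2 and 3.6.

For the other parts, let $\beta_q$ be the $q$-th term of (3.13). This sequence is non-increasing, since $b_q^{1/q}$ is the geometric mean of $1,\mu_1,\dots,\mu_{q-1}$. We have $v(1,\kappa^k)=\max_q\kappa^{k/q}\beta_q$. The choice $q=k$ gives $v(1,\kappa^k)\ge\kappa\beta_k$ for $k\geq2$, so (ii) follows from (i).

Grouping the orders $q$ into dyadic blocks gives

$$\sum_{k\ge1}v(1,\kappa^k)\le\sum_{i\ge1}\beta_{2^i}\sum_{k\ge1}\kappa^{k/2^{i+1}}\le\frac2{\log(1/\kappa)}\sum_{i\ge1}2^i\beta_{2^i}.$$

If (3.13) fails, the last series converges by Cauchy's condensation test. Then $\sum_kv(1,w_k)$ is finite whenever $w_k=O(\kappa^k)$ for some $\kappa<1$. A globally convergent method must meet alternative (i) of Theorem 3.6, and (iii) follows. □

### 3.5 Particular classes

Fix an admissible funnel. Let $K(\epsilon)$ be the least $K$ for which some deterministic method, on every problem in $\mathcal P$, stays within the funnel and achieves $\min_{k\le K}\pi(x_k)\le\epsilon$. Theorems 3.2 and 3.5 determine $K(\epsilon)$, for small $\epsilon$, through the sums

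$$D_K=\sum_{k=1}^Kv(\ell,w_k),\qquad\ell=\epsilon^{1/p}.$$

Indeed, $D_K>\kappa_{\rm U}/\epsilon$ implies $K(\epsilon)\le K$, while $D_K<\kappa_{\rm L}/\epsilon$ implies $K(\epsilon)>K$. Below, the constants implied by $\asymp$ may depend on $p$, $\kappa_{\rm J}$ and the exponents $q$, $\alpha$ and $\beta$.

*Finite smoothness.* Let $q\ge p+1$, and take $\mu_j=1$ for $j<q$ and $\mu_j=\infty$ otherwise. Then $v(\ell,w)\asymp\min[\ell,w^{1/q}]$, and global convergence is possible exactly when $\sum_kw_k^{1/q}=\infty$.

For $w_k=(k+1)^{-\beta}$ with $0<\beta<q$, we have $D_K\asymp\min[K\ell,K^{1-\beta/q}]$, and hence

$$K(\epsilon)\asymp\max\big[\epsilon^{-(p+1)/p},\ \epsilon^{-q/(q-\beta)}\big].$$

For $\beta=q$ and $K\ell\ge1$, we have $D_K\asymp1+\log(K\ell)$, so that $\log K(\epsilon)\asymp1/\epsilon$. For $\beta>q$, the sums $D_K$ are bounded, and $K(\epsilon)=\infty$ for small $\epsilon$.

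*Gevrey classes.* Let $\alpha\ge1$ and $\mu_j=\max[1,j/p]^{\alpha-1}$. Then $b_q^{1/q}\asymp q^{\alpha-1}$, and

$$v(1,w)\asymp\max_{q\ge2}\,w^{1/q}q^{-\alpha}\asymp\big[\log({\rm e}/w)\big]^{-\alpha}.$$

Thus the funnel $w_k=\exp(-k^\beta)$, with $0<\beta\le1$, admits a globally convergent method exactly when $\alpha\beta\le1$.

*Analytic constraints.* Let $b_j=1$ for all $j$. Suppose that $\ell\le1/{\rm e}$, and put $q_*=\log w/\log\ell$. The $q$-th term of (1.2) equals $\ell/q$ if $q\ge q_*$. If $q<q_*$, it equals $(\ell/q_*)\,t\ell^{t-1}$ with $t=q_*/q>1$, which is at most $\ell/q_*$. Hence $v(\ell,w)\asymp\ell/(1+q_*)$.

For a tube of constant width $w$, this gives

$$K(\epsilon)\asymp\epsilon^{-(p+1)/p}\Big[1+\frac{\log(1/w)}{\log(1/\epsilon)}\Big],$$

so the cost of near-feasibility multiplies the cost of optimization. For $w_k=\exp(-k^\beta)$ with $0<\beta<1$, we have $D_K\asymp\ell\min[K,K^{1-\beta}\log(1/\ell)]$, and

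$$K(\epsilon)\asymp\Big[\frac{\epsilon^{-(p+1)/p}}{\log(1/\epsilon)}\Big]^{1/(1-\beta)}.$$

For $\beta=1$, the sums $D_K$ grow only logarithmically in $K$. Geometric funnels can therefore be followed, but not at a cost polynomial in $1/\epsilon$.

### 3.6 Comments

1. In Algorithm 2.1 of Gould et al. (2011), a trial point with $\frac12\|c\|^2>\theta_k^{\max}$ is rejected and a radius is reduced. A deterministic implementation that reduces this radius by a fixed factor is a method with cut-offs $\hat w_k=\sqrt{2\theta_k^{\max}}$. Apply Theorem 3.5 with $p=1$, $r=2$ and $\mu_2=\infty$. In the worst case, the algorithm must accumulate $\sum_k\min[\epsilon,(\theta_k^{\max})^{1/4}]\gtrsim1/\epsilon$ before it finds an $\epsilon$-critical point. No choice of models or of the rule for decreasing $\theta_k^{\max}$ can avoid this.

2. Our results concern all evaluations from which a method obtains function values. A subsequence of accepted iterates can be made as nearly feasible as desired by Newton corrections, but the corrections start from points that count in (3.7).

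3. Theorem 3.7(iii) does not contradict fast local convergence to a regular solution. The problem in Theorem 3.6 has no critical point, so a successful method must travel an infinite distance. The assumptions of Gould et al. (2011) allow this situation. In alternative (ii), however, we may alter $f$ beyond the region visited so that it is coercive on the feasible set. A method confined to a funnel with $\sum_kv(1,w_k)<\infty$ therefore also fails on a problem that has a minimizer.

4. Algorithm 2.1 is designed to establish sharpness. It needs the derivative bounds and exact evaluations, and its constants are pessimistic. We count only evaluations, and we ignore the cost of solving (2.5), which may be large when $p\ge3$.

## 4 Conclusion and perspectives

For deterministic methods on the regular problems of Section 2.1, the single quantity (1.2) governs the trade-off between feasibility and optimality. It bounds the worst-case progress of any method in terms of the infeasibility that the method incurs, and this bound is attained in every admissible funnel. It also identifies quasianalyticity as the exact condition under which a funnel may be closed geometrically on a schedule fixed in advance.

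We have not treated randomized methods, noisy evaluations or rank-deficient Jacobians. We also do not know whether Theorem 3.7(iii) remains true when the feasible set is required to be compact. On the practical side, Lemma 2.2 suggests a trust-funnel method that selects the order of its predictor from the observed violations, without knowing the $b_j$.
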